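\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Sig}{\Sigma}
\newcommand{\Shat}{\widehat{\Sigma}}
\newcommand{\what}{\widehat{w}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dw}{\mathrm{d}w}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\tp}{^{\!\top}}
\newcommand{\lmin}{\lambda_{\min}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof and a Sharp Correction of the Regret Bound\\
for the Global Minimum-Variance Portfolio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The global minimum-variance portfolio (GMVP) computed from an estimate $\Shat$ of a
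covariance matrix $\Sig$ carries an excess variance, called its regret. The main theorem
of \citet{fonseca2026} asserts an exact identity for the regret, a first-order expansion
of the weights, and a non-asymptotic bound with an absolute constant $C_0$. We derive the
identity, the expansion and a corrected bound from two one-line facts, without
differentiation or numerical input. The correction is unavoidable, because the bound is
false as printed, even if $C_0$ is allowed to depend on $\Sig$. We prove that it holds for
all positive-definite $\Sig$ and $\Shat$, however far apart, with
$C_0=\|\Shat^{-1}\|_2$. Equivalently, the whole theorem is true with $C_0=1$ once returns
are expressed in units that make the smallest eigenvalue of the estimate equal to one.
This constant is optimal in every dimension.
\end{abstract}

\noindent\textbf{Keywords:} Global minimum-variance portfolio, Covariance estimation,
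Regret bound, Perturbation theory

\smallskip\noindent\textbf{JEL Classification:} C13, C61, G11

\section{Introduction}\label{sec:intro}

An investor who minimises variance must work with an estimate $\Shat$ of the covariance
matrix $\Sig$, and so holds a portfolio $\what$ in place of the true global
minimum-variance portfolio (GMVP) $w$. The cost is the \emph{regret} $\regret(\Shat)$,
the amount by which the variance of $\what$ exceeds that of $w$. Statistical guarantees
usually concern the error $E=\Shat-\Sig$, so one needs a way to pass from $E$ to the
regret.

\citet[Theorem~4.2]{fonseca2026} proposes one in three parts, for arbitrary
$\Sig,\Shat\succ0$. Part (a) writes the regret as a quadratic form in $\what-w$. Part (b)
expands $\what-w$ to first order in $E$. Part (c) claims that
\begin{equation}\label{eq:printed}
\regret(\Shat)\le C_0\,\|w\|_2^2\,\|E\|_2^2\,\cond(\Sig)
\end{equation}
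for an absolute constant $C_0$.

Read literally, part (c) is false. Multiplying both matrices by $t>0$, which is a change
of units, multiplies the left side of \eqref{eq:printed} by $t$ and the right side by
$t^2$. The inequality therefore needs a convention on units. We show that this is all it
needs, provided the units are fixed by the estimate and not by the truth.

\paragraph{Contributions}
\begin{enumerate}
\item \textbf{A short proof of the identity, the expansion and the bound}
(Theorem~\ref{thm:main}). Under the original hypotheses we prove (a) and (b) as stated,
and \eqref{eq:printed} with $C_0=\|\Shat^{-1}\|_2$. The key observation is that
$\Sig^{-1}E\what$ is a linear combination of $w$ and $\what$. Projecting along $w$ gives
the expansion, and projecting along $\what$ gives the bound.
\item \textbf{Necessity and sharpness of the correction}
(Proposition~\ref{prop:sharp}). One family of examples shows that no constant depending
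only on $\Sig$ and the dimension works in \eqref{eq:printed}, and that no smaller
multiple of $\|\Shat^{-1}\|_2$ does.
\item \textbf{Application to consistent estimators} (Proposition~\ref{prop:small}). When
$\|E\|_2<\lmin(\Sig)$ the dependence on $\Shat^{-1}$ can be removed. In particular,
Fonseca's passage from an operator-norm rate to a regret rate remains valid.
\end{enumerate}

\paragraph{Organisation}
Section~\ref{sec:background} reviews earlier work and Section~\ref{sec:setup} gives the
definitions. The entire proof is in Section~\ref{sec:bound}. Section~\ref{sec:sharp}
contains the examples and Section~\ref{sec:application} the application.
Section~\ref{sec:discussion} compares the argument with the alternatives, and
Section~\ref{sec:conclusion} sums up.

\section{Background and related work}\label{sec:background}

Three bodies of work bear on the theorem. None of their results is assumed in our proofs,
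but each contains ideas that we use.

\subsection{Estimation error in minimum-variance portfolios}

In the framework of \citet{markowitz1952}, \citet{fan2012} control excess risk by the
largest entry of $|E|$ and the gross exposure of the portfolio. Their bound is linear in
the error, whereas \eqref{eq:printed} is quadratic. \citet{fonseca2026} proves (a) by
expanding a square, and we keep that standard one-line argument. Part (b) is obtained
there by differentiating $S\mapsto S^{-1}\one/(\one\tp S^{-1}\one)$ and applying Taylor's
theorem. The argument offered for (c) starts from this expansion and ends with a
numerical estimate of $C_0$. It is these last two arguments that we replace.

\subsection{Sensitivity of quadratic programmes}

Comparing the optimality conditions of two quadratic programmes is a classical way to
bound the distance between their solutions \citep{daniel1973}. The closest recent work is
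that of \citet{herachev2026} on penalised hedges under convex constraints. Their
Theorem~1 bounds the displacement by the action of the error on the reference position.
Their Proposition~1 bounds the regret by its action on the \emph{estimated} position, with
equality for interior solutions. We too apply $E$ to the estimated position, and
\eqref{eq:exact} and \eqref{eq:bilinear} below are GMVP counterparts of their interior
identities. The additional step here is \eqref{eq:product}, which eliminates the
estimated position in favour of the true optimal variance.

\subsection{Bounds of Kantorovich type}

The inequality of \citet{kantorovich1948} states that
$(y\tp Fy)(y\tp F^{-1}y)\le(\alpha+\beta)^2/(4\alpha\beta)$ for a unit vector $y$ and a
symmetric matrix $F$ with spectrum in $[\alpha,\beta]\subset(0,\infty)$.
\citet{donoho2018} use it to find the worst loss of Sharpe ratio caused by a wrong
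covariance matrix. Our proof of (c) adapts the idea of a familiar proof of this
inequality, in which Cauchy--Schwarz is applied to the covariance of a positive random
variable and its reciprocal. Section~\ref{sec:discussion} spells out the connection.

\section{Setup and the regret}\label{sec:setup}

Let $p\ge2$ and let $\Sig,\Shat$ be symmetric positive-definite $p\times p$ matrices. The
symbol $\|\cdot\|_2$ denotes the Euclidean norm and its operator norm, and
$\cond(\Sig)=\|\Sig\|_2\|\Sig^{-1}\|_2$. The true and plug-in GMVPs are
\begin{equation}\label{eq:gmvp}
w=V\,\Sig^{-1}\one,\qquad \what=\Vhat\,\Shat^{-1}\one,
\end{equation}
where $V=(\one\tp\Sig^{-1}\one)^{-1}$ and $\Vhat=(\one\tp\Shat^{-1}\one)^{-1}$. Thus
$\one\tp w=\one\tp\what=1$, $w\tp\Sig w=V$ and $\what\tp\Shat\what=\Vhat$. Put
\[
\regret(\Shat)=\what\tp\Sig\what-V,\qquad \delta=\what-w,\qquad
E=\Shat-\Sig,\qquad T=\Sig^{-1}E .
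\]

\section{The regret identity and bound}\label{sec:bound}

The proof rests on two consequences of \eqref{eq:gmvp}.

\begin{lemma}[Orthogonality and the action of the error]\label{lem:facts}
With the notation above,
\begin{enumerate}
\item[(i)] $\delta\tp\Sig w=\delta\tp\Shat\what=0$;
\item[(ii)] $T\what=(\Vhat/V)\,w-\what$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Both $\Sig w$ and $\Shat\what$ are multiples of $\one$, and $\one\tp\delta=0$.

(ii) $T\what=\Sig^{-1}\Shat\what-\what=\Vhat\,\Sig^{-1}\one-\what=(\Vhat/V)\,w-\what$.
\end{proof}

\begin{theorem}[Regret identity, expansion and sharp bound]\label{thm:main}
For all $\Sig,\Shat\succ0$ the following hold.
\begin{enumerate}
\item[(a)] \emph{(Identity.)} $\regret(\Shat)=(\what-w)\tp\Sig\,(\what-w)$.
\item[(b)] \emph{(Expansion.)} Let $\dw=-(I-w\one\tp)\Sig^{-1}Ew$. For fixed $\Sig$ and
$\|E\|_2\to0$,
\[
\what-w=\dw+O(\|E\|_2^2),\qquad
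\regret(\Shat)=\dw\tp\Sig\,\dw+O(\|E\|_2^3).
\]
\item[(c)] \emph{(Bound.)} With no restriction on the size of $E$,
\begin{equation}\label{eq:bound}
\regret(\Shat)\;\le\;V\,\|\Sig^{-1}\|_2\,\|\Shat^{-1}\|_2\,\|E\|_2^2
\;\le\;\|\Shat^{-1}\|_2\,\|w\|_2^2\,\|E\|_2^2\,\cond(\Sig).
\end{equation}
In particular, \eqref{eq:printed} holds with $C_0=1$ whenever $\lmin(\Shat)\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(a)} Substituting $\what=w+\delta$ gives
$\regret(\Shat)=2\,\delta\tp\Sig w+\delta\tp\Sig\delta$, and the first term is zero by
Lemma~\ref{lem:facts}(i).

\smallskip
\textbf{(b)} The matrix $P=I-w\one\tp$ sends $w$ to $0$ and $\what$ to $\delta$. Applying
it to Lemma~\ref{lem:facts}(ii) gives
\begin{equation}\label{eq:exact}
\delta=-PT\what=\dw-PT\delta .
\end{equation}
Both $\dw$ and $PT$ are $O(\|E\|_2)$. Once $\|PT\|_2\le\frac12$, \eqref{eq:exact} yields
$\|\delta\|_2\le2\|\dw\|_2$, so $\delta-\dw=-PT\delta=O(\|E\|_2^2)$. By (a),
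$\regret(\Shat)-\dw\tp\Sig\,\dw=(\delta-\dw)\tp\Sig\,(\delta+\dw)=O(\|E\|_2^3)$.

\smallskip
\textbf{(c)} Give $\R^p$ the inner product $x\tp\Shat y$, with norm $|\cdot|$. The
operator $T$ is self-adjoint for it, because $\Shat T=E+E\Sig^{-1}E$ is symmetric. Its
norm is therefore the largest modulus of its eigenvalues, which is at most $\|T\|_2$. By
Lemma~\ref{lem:facts},
\[
T\what=(\Vhat/V-1)\,\what-(\Vhat/V)\,\delta
\]
is an orthogonal decomposition, so
$(\Vhat/V)\,|\delta|\le|T\what|\le\|T\|_2\,|\what|$. Since $\Vhat=|\what|^2$, this says
\begin{equation}\label{eq:product}
|\delta|\,|\what|\le V\,\|T\|_2\le V\,\|\Sig^{-1}\|_2\,\|E\|_2 .
\end{equation}
On the other hand, (a) and the two relations in Lemma~\ref{lem:facts}(i) give
\begin{equation}\label{eq:bilinear}
\regret(\Shat)=\delta\tp\Sig\what=-\delta\tp E\what
\le\|E\|_2\,\|\delta\|_2\,\|\what\|_2
\le\|E\|_2\,\|\Shat^{-1}\|_2\,|\delta|\,|\what| ,
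\end{equation}
where the last step uses $\|x\|_2^2\le\|\Shat^{-1}\|_2\,|x|^2$. Inserting
\eqref{eq:product} proves the first inequality in \eqref{eq:bound}. The second follows
from $V=w\tp\Sig w\le\|\Sig\|_2\|w\|_2^2$.
\end{proof}

\begin{remark}[Units]\label{rem:units}
Dividing both matrices by $\lmin(\Shat)$ leaves $w$, $\what$ and $\cond(\Sig)$ unchanged,
and divides every member of \eqref{eq:bound} by the same number. So the normalisation
$\lmin(\Shat)=1$ excludes no portfolio problem. It is also one that the investor can
carry out, since $\Shat$ is observed.
\end{remark}

\begin{remark}[Dimension]
The calculation in (a) applies to any vector with entries summing to one in place of
$\what$, and confirms that $w$ has the least variance among them. Comparison with
$\one/p$ gives $V\le\|\Sig\|_2/p$. Hence $\|w\|_2^2$, which is always at least $1/p$, may
be replaced by $1/p$ in \eqref{eq:bound}, whether or not $w$ is diversified.
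\end{remark}

\section{The sharpness of the bound}\label{sec:sharp}

Theorem~\ref{thm:main} differs from the printed statement only in the factor
$\|\Shat^{-1}\|_2$. We now show that this factor is needed.

\begin{proposition}[Necessity and sharpness]\label{prop:sharp}
Let $p\ge2$, $t>0$, $0<\eta<1$ and $\Sig=tI$. There is a matrix $\Shat\succ0$ with
$\|E\|_2=t\eta$ such that
\begin{equation}\label{eq:ratio}
\frac{\regret(\Shat)}{\|w\|_2^2\,\|E\|_2^2\,\cond(\Sig)}
=\frac1{t(1-\eta^2)}=\frac{\|\Shat^{-1}\|_2}{1+\eta}.
\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] \emph{(Scale.)} No absolute $C_0$ satisfies \eqref{eq:printed}, even for
errors that are small both absolutely and relative to $\lmin(\Sig)$.
\item[(ii)] \emph{(Fixed truth.)} For fixed $\Sig=tI$, no finite $C_0$ satisfies
\eqref{eq:printed} for all $\Shat\succ0$.
\item[(iii)] \emph{(Optimality.)} Neither upper bound in \eqref{eq:bound} remains valid
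when multiplied by a constant less than one.
\end{enumerate}
\end{proposition}

\begin{proof}
Here $w=\one/p$, $\|w\|_2^2=1/p$ and $\cond(\Sig)=1$. Take a unit vector $u\perp\one$ and
form the unit vector
\[
x=\sqrt{(1-\eta^2)/p}\;\one+\eta u .
\]
Let $H$ be the reflection in the hyperplane orthogonal to $x+u\ne0$. It is symmetric, has
eigenvalues $\pm1$, and sends $x$ to $-u$. Put $\Shat=t(I+\eta H)$, so that
$\|E\|_2=t\eta$ and $\lmin(\Shat)=t(1-\eta)>0$. The vector $\Shat x=t(x-\eta u)$ is a
multiple of $\one$. Therefore
\[
\what=\frac{x}{\one\tp x}=w+\frac{\eta\,u}{\sqrt{p(1-\eta^2)}},\qquad
\regret(\Shat)=\frac{t\eta^2}{p(1-\eta^2)},
\]
which gives \eqref{eq:ratio}. For (i), fix $\eta$ as small as desired and let $t\to0$.
For (ii), let $\eta\to1$. For (iii), let $\eta\to0$ and note that the two bounds in
\eqref{eq:bound} coincide when $\Sig=tI$.
\end{proof}

\begin{remark}
Parts (i) and (ii) correspond to two steps of the argument in \citet{fonseca2026}. One
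absorbs a factor $\|\Sig^{-1}\|_2$ into the constant. The other treats the Taylor
remainder as dominated by the linear term whenever $\Shat\succ0$. Part (ii) shows that
restoring the absorbed factor would not repair the statement. By contrast,
\eqref{eq:bound} is within a factor of two of the true regret on the whole family.
\end{remark}

\section{Application: consistent estimators}\label{sec:application}

For convergence rates one wants a bound involving only $\Sig$ and $\|E\|_2$. By
Proposition~\ref{prop:sharp}, such a bound has to blow up as
$\|\Sig^{-1}\|_2\|E\|_2\to1$. Below that threshold it follows from the same calculation.

\begin{proposition}[Small errors and regret rates]\label{prop:small}
Let $\Sig\succ0$.
\begin{enumerate}
\item[(i)] If $E$ is symmetric and $\eta:=\|\Sig^{-1}\|_2\|E\|_2<1$, then
$\Shat=\Sig+E\succ0$ and
\begin{equation}\label{eq:small}
\regret(\Shat)\le\frac{\|\Sig^{-1}\|_2\,\|w\|_2^2\,\|E\|_2^2}{(1-\eta)^2}
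=\frac{\|w\|_2^2\,\|E\|_2^2\,\cond(\Sig)}{(1-\eta)^2\,\|\Sig\|_2}.
\end{equation}
\item[(ii)] If $\Sig$ is fixed and symmetric estimators satisfy
$\|\Shat_n-\Sig\|_2=O_P(a_n)$ with $a_n\to0$, then $\regret(\Shat_n)=O_P(a_n^2)$,
whatever portfolio is used when $\Shat_n$ is not positive definite.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have $\lmin(\Shat)\ge(1-\eta)\lmin(\Sig)>0$. By Theorem~\ref{thm:main}(a) and
\eqref{eq:bilinear},
\[
\lmin(\Sig)\,\|\delta\|_2^2\le\regret(\Shat)\le\|E\|_2\,\|\delta\|_2\,\|\what\|_2 .
\]
Hence $\|\delta\|_2\le\eta\|\what\|_2$ and
$\regret(\Shat)\le\eta\|E\|_2\|\what\|_2^2$. The triangle inequality gives
$\|\what\|_2\le\|w\|_2+\eta\|\what\|_2$, that is, $\|\what\|_2\le\|w\|_2/(1-\eta)$, and
\eqref{eq:small} follows.

(ii) With probability tending to one we have $\eta\le\frac12$, and then \eqref{eq:small}
bounds the regret by a fixed multiple of $\|\Shat_n-\Sig\|_2^2$.
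\end{proof}

\begin{remark}
Part (i) covers the other natural reading of \eqref{eq:printed}, in which the truth is
normalised and the error is small. If $\|\Sig\|_2\ge1$, as for any correlation matrix,
and $\|E\|_2\le\frac12\lmin(\Sig)$, then \eqref{eq:printed} holds with $C_0=4$. Part (ii)
turns the operator-norm rate $n^{-(\kappa-2)/\kappa}$, stated for tail index
$\kappa\in(2,4)$ in \citet[Proposition~6.1]{fonseca2026}, into the regret rate
$n^{-2(\kappa-2)/\kappa}$ stated there.
\end{remark}

\section{Discussion and relation to prior work}\label{sec:discussion}

\paragraph{The original argument}
Fonseca linearises first and then tries to deduce a global bound from a local expansion.
Equation~\eqref{eq:exact} makes the linearisation unnecessary: the formula for $\dw$
becomes exact when its final $w$ is replaced by $\what$. The derivative of the matrix
inverse, the quotient rule and the Taylor remainder all disappear. Our proof of (c) does
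not use (b), and needs neither an estimate for the oblique projection $P$ nor a
numerically measured constant.

\paragraph{Sensitivity estimates}
The standard displacement estimate, as in \citet[Theorem~1]{herachev2026}, reads
$\|\delta\|_2\le\|\Shat^{-1}\|_2\|Ew\|_2$ for the GMVP. Combined with (a), it gives
\eqref{eq:printed} with $C_0=\lmin(\Sig)\|\Shat^{-1}\|_2^2$. This quantity is unbounded
under either of the normalisations $\lmin(\Sig)=1$ and $\lmin(\Shat)=1$, and on the
family of Proposition~\ref{prop:sharp} it exceeds our constant by the factor
$1/(1-\eta)$. Bounding the product $|\delta|\,|\what|$ in one step is what saves a power
of $\|\Shat^{-1}\|_2$.

\paragraph{The Kantorovich route}
The first inequality in \eqref{eq:bound} can also be deduced from Kantorovich's
inequality, so it should be regarded as a member of that classical family. Take
$F=\Shat^{1/2}\Sig^{-1}\Shat^{1/2}$, with extreme eigenvalues $\alpha\le\beta$, and
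$y=\Shat^{1/2}\what/\Vhat^{1/2}$. Then $(y\tp Fy)(y\tp F^{-1}y)=1+\regret(\Shat)/V$, so
\[
\regret(\Shat)/V\le\tfrac14(\beta-\alpha)(\alpha^{-1}-\beta^{-1}).
\]
Since $F$ is similar to $I+\Sig^{-1}E$ and $F^{-1}$ to $I-\Shat^{-1}E$, the two brackets
are at most $2\|\Sig^{-1}\|_2\|E\|_2$ and $2\|\Shat^{-1}\|_2\|E\|_2$. The proof in
Section~\ref{sec:bound} reaches the same constant without matrix square roots or an
outside inequality, and its one identity also delivers (b).

\paragraph{Limitations}
We have not proved \eqref{eq:printed} with an absolute constant in arbitrary units, and
Proposition~\ref{prop:sharp} shows that this cannot be done. The bound \eqref{eq:bound}
is optimal in the worst case but may be loose for a particular pair of matrices. The
heavy-tail operator-norm rate is an input to Section~\ref{sec:application} and is not
reproved here. Finally, all our comments on \citet{fonseca2026} refer to the June 2026
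text with the title given in the references. The same arXiv record also appears under the
title \emph{Decision-Aware Evaluation of Covariance Estimators under Heavy Tails, with
Application to Minimum-Variance Portfolios}, and we have not examined that version.

\section{Conclusion}\label{sec:conclusion}

The regret identity, the first-order expansion and the non-asymptotic bound for the GMVP
all follow from two orthogonality relations and the formula
$\Sig^{-1}E\what=(\Vhat/V)\,w-\what$. The bound requires one factor that its original
statement omits, namely $\|\Shat^{-1}\|_2$. With that factor it holds in every dimension,
for errors of every size, and with the best possible constant.

\begin{thebibliography}{9}

\bibitem[Daniel(1973)]{daniel1973}
Daniel, J.W. (1973). Stability of the solution of definite quadratic programs.
\emph{Mathematical Programming} 5, 41--53.

\bibitem[Donoho and Ghorbani(2018)]{donoho2018}
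Donoho, D.L., Ghorbani, B. (2018). Optimal covariance estimation for condition number
loss in the spiked model. arXiv:1810.07403.

\bibitem[Fan et~al.(2012)]{fan2012}
Fan, J., Zhang, J., Yu, K. (2012). Vast portfolio selection with gross-exposure
constraints. \emph{Journal of the American Statistical Association} 107, 592--606.

\bibitem[Fonseca(2026)]{fonseca2026}
Fonseca, X. (2026). The decision geometry of covariance estimation for the global
minimum-variance portfolio under heavy tails. arXiv:2606.27462, June 2026.

\bibitem[He and Rachev(2026)]{herachev2026}
He, Y., Rachev, S.T. (2026). Which covariance errors matter for interest rate hedging?
Evidence from yield curve reconstruction. arXiv:2612.40368.

\bibitem[Kantorovich(1948)]{kantorovich1948}
Kantorovich, L.V. (1948). Functional analysis and applied mathematics (in Russian).
\emph{Uspekhi Matematicheskikh Nauk} 3(6), 89--185.

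\bibitem[Markowitz(1952)]{markowitz1952}
Markowitz, H. (1952). Portfolio selection. \emph{Journal of Finance} 7, 77--91.

\end{thebibliography}

\end{document}
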